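# OPTIMAL CONVEX PENALTIES FOR THE RECONSTRUCTION OF JUMPS IN LINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately Tikhonov regularization can reconstruct a function with jumps. The operator is linear and smoothing of order $a>1/2$, and the noise is deterministic. The solution ranges over a compact class of piecewise $C^\infty$ functions on $\mathbb R^d$ with smooth edges and jump heights bounded from below. Errors are measured in $L_r$, $1\le r\le2$. The best order, that is, the supremum of the attainable exponents of the noise level, is $1/r$ over all methods. It is $1/(r(a+1/2))$ for sparsity penalties in a sufficiently regular orthonormal wavelet basis, convex or not. Our main result is the best order over all nonnegative convex penalties that vanish at zero. It is an explicit, nonmonotone function of $a$. It equals the wavelet order exactly when $a\le\frac12+\frac1{2r}$, and it equals $1/r$ exactly when $a\ge\frac12+\frac1r$. For $d\ge2$, the result covers every parameter choice rule. For $d=1$, it covers a priori rules, and arbitrary rules in the limit of many jumps. For the Radon transform in $\mathbb R^3$ and the $L_1$ error, the best convex order is $2/3$, although order $1$ is possible.

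**Key words.** inverse problems, sparsity, convex penalties, edges, saturation

**AMS subject classifications.** 65J20, 65J22, 47A52

## 1. Introduction

We study the reconstruction of a discontinuous solution $x^\dagger$ of an ill-posed equation

$$Tx=y \tag{1.1}$$

from data $y^\delta$ in a real Hilbert space $Y$ with $\|y^\delta-y\|\le\delta$. Tikhonov regularization approximates $x^\dagger$ by a minimizer of

$$J_\alpha(x)=\|y^\delta-Tx\|^2+2\alpha\Psi(x). \tag{1.2}$$

Quadratic penalties blur jumps. This was a main reason for introducing the sparsity penalties

$$\Psi_{p,\beta}(x)=\Big(\sum_\lambda\beta_\lambda|x_\lambda|^p\Big)^{1/p}$$

and their $p$th powers, where the $x_\lambda$ are coefficients in a wavelet basis or a frame. Daubechies, Defrise, and De Mol [7] treated linear operators. Ramlau [18] proved convergence for nonlinear operators, for both forms of the penalty and $1\le p\le2$. He motivated the method by solutions that are smooth apart from a few jumps. He also suggested that other parameter choice rules might improve the reconstructions, and he raised the case $p<1$. Behind these remarks lies a basic question: how well can jumps be recovered by (1.2) at all, if the penalty and the parameter are chosen in the best possible way?

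Much is now known about particular penalties. Wavelet penalties are order optimal on Besov balls for finitely smoothing operators [13, 22]. Miller and Hohage [16] characterized the rates of weighted $\ell_1$ regularization by spaces with integrability below one, which are suited to functions with jumps. However, a class of piecewise smooth functions is much smaller than a Besov ball containing it. The position of a jump can be estimated more precisely than the resolution of such methods suggests; see [2, 11] for statistical models. Curvelets are nearly optimal for edges in the planar Radon problem with white noise [4]. Total variation penalties locate spikes and edges stably for smooth kernels under nondegeneracy conditions [8, 10].

Statements about all convex penalties are rarer. Barriers for convex regression with large random designs are proved in [5, 19]. Optimal regularizers for finite-dimensional models are studied, under other criteria, in [14, 20]. These works do not give convergence orders for ill-posed equations.

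We answer the question for linear operators that are smoothing of order $a>1/2$, for compact classes of piecewise smooth functions, and for the $L_r$ error, $1\le r\le2$. The precise assumptions are in Section 2. Three exponents of $\delta$ occur:

$$\kappa_{\rm opt}=\frac1r,\qquad \kappa_{\rm wav}=\frac1{r(a+1/2)},$$

$$\kappa_{\rm cvx}=\begin{cases}\dfrac1{r(a+1/2)},&\frac12<a\le\frac12+\frac1{2r},\\[3mm] \dfrac1{1+r(3/2-a)},&\frac12+\frac1{2r}\le a\le\frac12+\frac1r,\\[3mm] \dfrac1r,&a\ge\frac12+\frac1r.\end{cases} \tag{1.3}$$

They are the suprema of the exponents attainable by arbitrary methods, by wavelet penalties, and by convex penalties. The convex penalty, normalized by $\Psi\ge\Psi(0)=0$, may depend on the operator, the class of solutions, and the noise level. In dimension $d\ge2$, the parameter $\alpha$ may even be chosen with knowledge of $x^\dagger$. For $d=1$, we obtain (1.3) for a priori rules, and for arbitrary rules as the number of jumps tends to infinity.

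Thus, in the first range of (1.3), wavelet sparsity has the best order among all convex penalties. Total variation, curvelets, and learned convex penalties cannot improve it. In the other two ranges, a weighted $\ell_1$ penalty on a dictionary of piecewise smooth functions is strictly better. For $a<\frac12+\frac1r$, convex penalties miss the optimal order. Choosing $p<1$ closes this gap in a dictionary of piecewise smooth functions, but gains nothing in a sufficiently regular wavelet basis. We make no claim about the cost of computing with such dictionaries.

The gap arises as follows. Two edges at distance $w$ differ by a fine-scale pattern whose data have norm about $w^{a+1/2}$, and the noise can work against this pattern. A convex penalty resists the noise only if it is curved along the family of edges. This curvature accumulates to a bias. For arbitrary parameter choices, we make this precise by ordering the reconstructions according to their penalty values and applying a packing argument.

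Section 2 contains the setting and the main theorem. In Section 3 we construct the penalties, and in Section 4 we prove the matching lower bounds for the error. Section 5 gives examples and uses the Hammerstein equation from [18] to show that linearity of $T$ is essential.

## 2. Piecewise smooth functions, wavelets, and general assumptions on T

Let $\Omega\subset\mathbb R^d$ be bounded and open. Functions on $\Omega$ are extended by zero. We fix $a>1/2$ and $r\in[1,2]$, and write $\|\cdot\|_r$ for the $L_r$ norm. Positive constants $c,C$ never depend on $\delta$, the data, or the solution. In the lower bounds they do not depend on the penalty either.

Let $\Gamma\subset\Omega$ be a compact smooth hypersurface without boundary. For $d=1$, this means a nonempty finite set. After a reparametrization of the signed distance to $\Gamma$, a neighborhood $U$ of $\Gamma$ carries smooth coordinates $(\xi,\tau)\in\Gamma\times(-3,3)$ in which Lebesgue measure is $d\xi\,d\tau$. Here $d\xi$ is a multiple of the surface measure, or of the counting measure if $d=1$.

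Fix a compact set $K$ with $U\subset K\subset\Omega$ and positive numbers $A_0,A_1,\dots$. Put

$$\begin{aligned}
\mathcal S&=\{s\in C^\infty(\mathbb R^d):\ \operatorname{supp}s\subset K,\ \|s\|_{C^m}\le A_m\text{ for all }m\},\\
\mathcal V&=\{v\in\mathcal S:\ \operatorname{supp}v\subset\{|\tau|\le2\},\ v\ge1/A_0\text{ on }\{|\tau|\le1\}\},\\
\mathcal G&=\{g\in C^\infty(\Gamma):\ |g|\le1,\ \|g\|_{C^m}\le A_m\text{ for all }m\}.
\end{aligned}$$

These sets are convex and compact in $C^\infty$. Let $k=\dim\operatorname{span}\mathcal G$. For $d=1$, this is the number of jumps. We assume that the $A_m$ are so large that $\mathcal V\ne\emptyset$ and, if $d\ge2$, that $k=\infty$.

With $H_g$ the indicator function of $\{\tau>g(\xi)\}\subset U$, our class of solutions is

$$M=\{f=s+vH_g:\ s\in\mathcal S,\ v\in\mathcal V,\ g\in\mathcal G\}. \tag{2.1}$$

Such an $f$ is smooth away from its edge $\{\tau=g(\xi)\}$, where it jumps by $[f](\xi)=v(\xi,g(\xi))$. The set $M$ is compact in $L_2(\Omega)$.

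The operator $T:L_2(\Omega)\to Y$ is linear. For all $\zeta\in C_c^\infty(\Omega)$ and $0<\sigma<2a$, we require

$$\|Tx\|\le C\|x\|_{H^{-a}},\qquad \|\zeta x\|_{H^{-a}}\le C_\zeta\|Tx\|, \tag{2.2}$$

$$\|\zeta\,T^*Tx\|_{B^\sigma_{r,r}}\le C_{\zeta,\sigma}\|x\|_r. \tag{2.3}$$

The Sobolev and Besov norms are those on $\mathbb R^d$. By compactness, $c\le\|Tf\|\le C$ on $M$.

The Fubini property of $B^\sigma_{r,r}$, its invariance under diffeomorphisms, and the one-dimensional embedding into Hölder spaces [21] give

$$\int_\Gamma\|q(\xi,\cdot)\|_{C^\nu[-2,2]}\,d\xi\le C\|q\|_{B^\sigma_{r,r}},\qquad 0<\nu<\min\{1,\sigma-1/r\}. \tag{2.4}$$

We also use this inequality for $B^\sigma_{2,2}=H^\sigma$.

Let $\{\Phi_\lambda\}$ be an orthonormal basis of $L_2(\mathbb R^d)$ consisting of compactly supported $C^{m_0}$ wavelets with $m_0$ vanishing moments, together with scaling functions on the coarsest level $j_0$. We assume

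$$m_0>\max\{2a,\ 2a/(2a-1)\}.$$

Write $|\lambda|$ for the level, $x_\lambda=\langle x,\Phi_\lambda\rangle$, and $Q_j$ for the orthogonal projection onto level $j$. Let $\Lambda$ consist of the indices whose supporting cubes meet $K$. We take $j_0$ so large that these cubes lie in a compact subset of $\Omega$. The standard estimates [15] are

$$\|x\|_{H^\sigma}^2\asymp\sum_\lambda2^{2\sigma|\lambda|}|x_\lambda|^2\quad(|\sigma|<m_0),\qquad \|Q_jq\|_r\le C2^{-j\sigma}\|q\|_{B^\sigma_{r,r}}\quad(0<\sigma<m_0). \tag{2.5}$$

For $f\in M$, at most $C2^{j(d-1)}$ cubes of level $j$ meet the edge. We call their indices *edge indices*. On level $j$,

$$|f_\lambda|\le C2^{-jd/2}\ \text{ for edge indices},\qquad |f_\lambda|\le C2^{-j(m_0+d/2)}\ \text{ otherwise}. \tag{2.6}$$

A *penalty* is a map $\Psi:L_2(\Omega)\to[0,\infty]$ with $\Psi(0)=0$. Penalties on frame coefficients are included by taking the infimum over all representations of $x$. If $\Psi$ is convex, a minimizer $x$ of (1.2) satisfies

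$$\langle y^\delta-Tx,\,T\tilde x-Tx\rangle\le\alpha\big(\Psi(\tilde x)-\Psi(x)\big)\qquad\text{for all }\tilde x. \tag{2.7}$$

A *wavelet penalty* is a penalty that is infinite outside the closed span of $\{\Phi_\lambda\}_{\lambda\in\Lambda}$ and, on this span, satisfies $\Psi(x)\le\Psi(\tilde x)$ whenever $|x_\lambda|\le|\tilde x_\lambda|$ for all $\lambda$. This includes $\Psi_{p,\beta}$ and $\Psi_{p,\beta}^p$ for all $p>0$ and all weights $\beta_\lambda\in[0,\infty]$.

A *method* is a family of maps $R_\delta:Y\to L_2(\Omega)$. Its *order* is the supremum of all $\kappa$ with

$$\sup\{\|R_\delta(y^\delta)-f\|_r:\ f\in M,\ \|y^\delta-Tf\|\le\delta\}=O(\delta^\kappa)\qquad(\delta\to0).$$

It is a *Tikhonov method* if $R_\delta(y^\delta)$ minimizes (1.2) for a penalty $\Psi=\Psi_\delta$ and some $\alpha=\alpha(\delta,y^\delta)>0$. The parameter choice is *a priori* if $\alpha$ does not depend on $y^\delta$.

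**THEOREM 2.1.** *Let $a>1/2$ and $1\le r\le2$, and let the linear operator $T$ satisfy (2.2) and (2.3). On the class (2.1), the supremum of the orders is*

1. *$\kappa_{\rm opt}$ over all methods;*
2. *$\kappa_{\rm wav}$ over all Tikhonov methods with wavelet penalties, for a priori as well as arbitrary parameter choice;*
3. *$\kappa_{\rm cvx}$ over all Tikhonov methods with convex penalties and a priori parameter choice.*

*If $d\ge2$, assertion 3 also holds for arbitrary parameter choice. If $d=1$, the supremum for convex penalties and arbitrary parameter choice tends to $\kappa_{\rm cvx}$ as $k\to\infty$.*

The proof is completed at the end of Section 4.

## 3. Regularization results

We start with a stability estimate on $M$. Locating a jump by test functions with vanishing moments is a familiar device in change-point estimation; compare [11].

**LEMMA 3.1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that all $f=s+vH_g$ and $\tilde f=\tilde s+\tilde vH_{\tilde g}$ in $M$ satisfy*

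$$\|g-\tilde g\|_\infty+\|[f]-[\tilde f]\|_\infty+\|f-\tilde f\|_r^r\le C\|Tf-T\tilde f\|^{1-\eta}. \tag{3.1}$$

*Proof.* Put $t=\|f-\tilde f\|_{H^{-a}}$ and $D=\|g-\tilde g\|_\infty$. By (2.2), $t\le C\|Tf-T\tilde f\|$. Fix an integer $m\ge2$ and write

$$f-\tilde f=F+\tilde v(H_g-H_{\tilde g}),\qquad F=s-\tilde s+(v-\tilde v)H_g.$$

We first show that

$$D^{1+(a+d)/m}\le Ct. \tag{3.2}$$

A function in $M$ determines its edge. By compactness, it therefore suffices to consider small $D>0$. By symmetry we may assume $\tilde g(\xi_0)-g(\xi_0)=D$ for some $\xi_0$. Interpolation between $C^0$ and $C^m$ gives $\|g-\tilde g\|_{C^1}\le CD^{1-1/m}$. Hence $D/2\le\tilde g-g\le D$ on the ball in $\Gamma$ with center $\xi_0$ and radius $\ell=cD^{1/m}$. For $d=1$, this ball is just $\{\xi_0\}$.

Let $\psi\ge0$ be a standard bump on this ball with integral one. Choose an even function $\phi\in C_c^\infty(-1,1)$ with $\phi=1$ on $[-\frac12,\frac12]$ and $\int_0^1\tau^i\phi(\tau)\,d\tau=0$ for $0\le i<m$. The function

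$$\varphi(\xi,\tau)=\psi(\xi)\,\phi\big((\tau-g(\xi))/\ell\big)$$

satisfies $\|\varphi\|_{H^a}\le C\ell^{-a-d}$. Taylor expansion in $\tau$ on each side of $g(\xi)$ gives $|\langle F,\varphi\rangle|\le C\ell^{m+1}=o(D)$. Since $D\le\ell/2$ for small $D$,

$$\langle\tilde v(H_g-H_{\tilde g}),\varphi\rangle=\int_\Gamma\psi\int_g^{\tilde g}\tilde v\,d\tau\,d\xi\ge\frac D{2A_0}.$$

Thus $D\le C\ell^{-a-d}t$, which is (3.2).

By (2.4) and $a>1/2$, we have $\|\tilde v(H_g-H_{\tilde g})\|_{H^{-a}}\le CD$. Hence $\|F\|_{H^{-a}}\le t+CD$.

The edges are uniformly smooth. So every point off the edge of $f$ is the vertex of a truncated cone of fixed size that avoids this edge. On this cone $F$ is smooth with uniform bounds. Test $F$ with a kernel of scale $\ell$ supported in the cone, with integral one and with vanishing moments of orders $1,\dots,m-1$ about the vertex. This gives $\|F\|_\infty\le C(\ell^{-a-d}\|F\|_{H^{-a}}+\ell^m)$ for all small $\ell$. Therefore

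$$\|F\|_\infty\le C(t+D)^{m/(m+a+d)}.$$

The left-hand side of (3.1) is at most $C(\|F\|_\infty+D)$. The assertion follows by taking $m$ large. □

The lemma also applies to multiples of elements of $M$ by factors in a compact subset of $(0,\infty)$, since these lie in a class (2.1) with larger constants $A_m$.

Our first method uses a nonconvex sparsity penalty.

**PROPOSITION 3.2.** *Let $0<p<1$. Choose $f_1,\dots,f_N\in M$ such that the $Tf_j$ form a $\delta$-net of $T(M)$, and put $\beta_j=\|Tf_j\|^p$. Let $\boldsymbol c=(c_j)$ minimize*

$$\Big\|y^\delta-\sum_jc_jTf_j\Big\|^2+2\delta\,\Psi_{p,\beta}(\boldsymbol c)$$

*over $[0,\infty)^N$. The method $x=\sum_jc_jf_j$ has order $1/r$. No method has larger order.*

*Proof.* Put $t_j=c_j\|Tf_j\|$, relabel so that $t_1$ is largest, and let $t=\sum_{j>1}t_j$. Since $t_j^p\ge t_1^{p-1}t_j$, Bernoulli's inequality gives

$$\Psi_{p,\beta}(\boldsymbol c)\ge t_1+t/p\ge\|Tx\|+(1/p-1)t.$$

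Write $\varrho=\|y^\delta-Tx\|$. Comparison with a single $f_j$ satisfying $\|Tf_j-y^\delta\|\le2\delta$ yields

$$\varrho^2-2\delta\varrho+2\delta(1/p-1)t\le8\delta^2.$$

Hence $\varrho+t\le C\delta$. It follows that $\|x-c_1f_1\|_r\le C\delta$ and $\|T(c_1f_1-x^\dagger)\|\le C\delta$. In particular, $c_1\asymp1$ for small $\delta$. By Lemma 3.1, the order is at least $1/r$.

Conversely, let $f$ and $\tilde f$ have the same $s$ and $v$ and the constant edge functions $0$ and $c\delta$. For small $c$, (2.2) and (2.4) give $\|Tf-T\tilde f\|\le\delta$. But $\|f-\tilde f\|_r\asymp\delta^{1/r}$. □

The next estimate is of the kind obtained in [16]. We include the short proof, which uses the splitting of the $\ell_1$ norm from [3].

**PROPOSITION 3.3.** *Choose $J$ with $w:=2^{-J}\asymp\delta^{1/(a+1/2)}$. Let $\Psi=\Psi_{1,\beta}$, with $\beta_\lambda=2^{-|\lambda|d/2}$ for $\lambda\in\Lambda$, $|\lambda|\le J$, and $\beta_\lambda=\infty$ otherwise. Let $\alpha=\delta^2/w$. Then, for $x^\dagger\in M$ and small $\delta$, the minimizer $x$ of (1.2) satisfies*

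$$\|x-x^\dagger\|_r\le C\delta^{\kappa_{\rm wav}}.$$

*Proof.* Let $S\subset\Lambda$ consist of the edge indices of $x^\dagger$ up to level $J$ and of all indices up to level $J'=J(a-1/2)/a$. A subscript $S$ denotes the corresponding partial sum. Since $m_0J'\ge J$, (2.5) and (2.6) imply

$$\|x^\dagger-x^\dagger_S\|_1\le Cw,\qquad\|x^\dagger-x^\dagger_S\|_2\le Cw^{1/2},\qquad\|T(x^\dagger-x^\dagger_S)\|\le C\delta.$$

For $h=x-x^\dagger_S$, the triangle inequality gives $\Psi(h)\le\Psi(x)-\Psi(x^\dagger_S)+2\Psi(h_S)$. Moreover,

$$\Psi(h_S)\le C\Big(\sum_{\lambda\in S}2^{(2a-d)|\lambda|}\Big)^{1/2}\|h\|_{H^{-a}}\le Cw^{1/2-a}\|Th\|.$$

With $\varrho=\|y^\delta-Tx\|$, the inequality $J_\alpha(x)\le J_\alpha(x^\dagger_S)$ therefore yields

$$\varrho^2+2\alpha\Psi(h)\le C\delta^2+C\delta\varrho.$$

Thus $\varrho\le C\delta$ and $\|h\|_1\le C\Psi(h)\le Cw$. Since $h$ contains only levels up to $J$, we also have $\|h\|_2\le Cw^{-a}\|Th\|\le Cw^{1/2}$. Hölder's inequality gives $\|x-x^\dagger\|_r\le Cw^{1/r}$. □

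To go beyond this order with a convex penalty, we use $M$ itself as a dictionary and give the atom $f$ the weight $\|Tf\|$. Define

$$\Psi_M(x)=\inf\Big\{\int\|Tf\|\,d\mu:\ \int f\,d\mu=x\Big\}. \tag{3.3}$$

Here $\mu$ ranges over the finite nonnegative Borel measures on $\mathcal S\times\mathcal V\times\mathcal G$, and $f=s+vH_g$. This is an atomic gauge in the sense of [6], a continuous version of $\Psi_{1,\beta}$ with nonnegative coefficients. It is convex and does not depend on $\delta$.

By weak* compactness of bounded sets of measures, the infimum is attained when it is finite, and (1.2) has a minimizer. The triangle inequality gives

$$\Psi_M(x)\ge\|Tx\|,\quad\text{with equality for nonnegative multiples of elements of }M. \tag{3.4}$$

**THEOREM 3.4.** *Let*

$$0<\kappa<\min\Big\{\frac1r,\ \frac1{1+r(3/2-a)_+}\Big\}$$

*and $\alpha=\delta^\kappa$. For $x^\dagger\in M$ and small $\delta$, every minimizer $x$ of (1.2) with $\Psi=\Psi_M$ satisfies $\|x-x^\dagger\|_r\le C\delta^\kappa$.*

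*Proof.* Put $y=Tx^\dagger$, $z=Tx$, and $V=\Psi_M(x)-\|z\|\ge0$.

*Step 1: the fitted data.* Let $E(z')=\|y^\delta-z'\|^2+2\alpha\|z'\|$ and $z_0=(1-\alpha/\|y\|)y$. Comparing $x$ with $(1-\alpha/\|y\|)x^\dagger$ and using (3.4), we find $E(z)+2\alpha V\le E(z_0)$. Since $\nabla E(z_0)=2(y-y^\delta)$, strong convexity of $E$ gives

$$\|z-z_0\|^2+2\alpha V\le2\delta\|z-z_0\|.$$

Consequently,

$$\|z-z_0\|\le2\delta,\qquad V\le\frac{\delta^2}{2\alpha}\le\delta. \tag{3.5}$$

With $u=z/\|z\|$, it follows that

$$\Big\|u-\frac y{\|y\|}\Big\|\le C\delta,\qquad\|z+\alpha u-y^\delta\|\le C\delta,\qquad\big|\Psi_M(x)-\|y\|\big|\le4\alpha. \tag{3.6}$$

*Step 2: the spread of the atoms.* Let $\mu$ attain (3.3). Put $\hat f=f/\|Tf\|$ and $\hat v=v/\|Tf\|$, and define the probability measure $dP=\|Tf\|\,d\mu/\Psi_M(x)$. Then $x=\Psi_M(x)\int\hat f\,dP$, and

$$W^2:=\int\|T\hat f-u\|^2\,dP=2-\frac{2\|z\|}{\Psi_M(x)}=\frac{2V}{\Psi_M(x)}\asymp V.$$

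For every $\eta\in(0,1)$, Lemma 3.1, (3.6), and Jensen's inequality give

$$\Big\|\frac x{\Psi_M(x)}-\frac{x^\dagger}{\|y\|}\Big\|_r\le C(W+\delta)^{(1-\eta)/r}. \tag{3.7}$$

It remains to improve the bound on $W$ that follows from (3.5).

*Step 3: merging the edges.* Put $\bar g=\int g\,dP$ and $\bar\jmath=\int[\hat f]\,dP$, and let

$$\tilde x=\int s\,d\mu+H_{\bar g}\int v\,d\mu.$$

Since $\mathcal S,\mathcal V,\mathcal G$ are compact and convex, $\tilde x$ is a positive multiple of an element of $M$. We claim that

$$\|T\tilde x-z\|\le CW^b\qquad\text{for every }1<b<\min\{2,a+1/2\}. \tag{3.8}$$

For an atom $f$, let $D_f=\|g-\bar g\|_\infty+\|[\hat f]-\bar\jmath\|_\infty$. Averaging (3.1) over the second atom gives

$$D_f\le C\big(\|T\hat f-u\|+W\big)^{1-\eta}.$$

For $\varphi\in H^a$ we have

$$\langle\tilde x-x,\varphi\rangle=\Psi_M(x)\int\!\!\int_\Gamma\int_{\bar g(\xi)}^{g(\xi)}\hat v\varphi\;d\tau\,d\xi\,dP.$$

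Let $0<\nu<\min\{1,a-1/2\}$. For $\tau$ between $\bar g(\xi)$ and $g(\xi)$,

$$\big|(\hat v\varphi)(\xi,\tau)-\bar\jmath(\xi)\,\varphi(\xi,\bar g(\xi))\big|\le CD_f^\nu\,\|\varphi(\xi,\cdot)\|_{C^\nu[-2,2]}.$$

The term $\bar\jmath(\xi)\varphi(\xi,\bar g(\xi))$ contributes nothing to the integral, because $\int(g-\bar g)\,dP=0$. By (2.4) and Jensen's inequality,

$$\|\tilde x-x\|_{H^{-a}}\le C\int D_f^{1+\nu}\,dP\le CW^{(1+\nu)(1-\eta)}.$$

Choosing $\nu$ and $\eta$ with $(1+\nu)(1-\eta)=b$ proves (3.8).

*Step 4: conclusion.* Put $\Delta=T\tilde x-z$. By (3.4),

$$\Psi_M(\tilde x)=\|z+\Delta\|\le\|z\|+\langle u,\Delta\rangle+\frac{\|\Delta\|^2}{2\|z\|}.$$

Inserting this into (2.7) and using (3.6) and (3.8), we obtain

$$\alpha V\le\langle z+\alpha u-y^\delta,\Delta\rangle+\frac{\alpha\|\Delta\|^2}{2\|z\|}\le C\delta W^b+C\alpha W^{2b}.$$

Since $b>1$ and $W^2\asymp V\le\delta$, the last term can be absorbed. Hence

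$$W\le C(\delta/\alpha)^{1/(2-b)}=C\delta^{(1-\kappa)/(2-b)}.$$

By the assumption on $\kappa$, we can choose $b$ such that $(1-\kappa)/(2-b)>r\kappa$. Also $1>r\kappa$. For small $\eta$, the right-hand side of (3.7) is therefore $O(\delta^\kappa)$. The last estimate in (3.6) completes the proof. □

Steps 1 and 2 also apply when $\alpha$ is small but fixed. Then (3.5) gives $W\le C\delta$, and by (3.7) the rescaled minimizer $\|y^\delta\|\,x/\Psi_M(x)$ has order $1/r$. The bound of the next section therefore concerns the minimizers of (1.2) themselves, and not every method built from a convex program. In this respect it resembles the classical saturation of quadratic Tikhonov regularization [12].

## 4. A lower bound for the Tikhonov functional with convex penalty

We need to count sequences in which every point is separated from the convex hull of its predecessors. Such sequences are studied in [1]. The exponent below is the one known from the approximation of convex bodies by polytopes [9].

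**LEMMA 4.1.** *Let $0<\omega\le1$, and let $P_1,\dots,P_N$ lie in the ball of radius $2$ about the origin of $\mathbb R^m$. Suppose there are unit vectors $u_i$ with $\langle u_i,P_i-P_j\rangle\ge\omega$ for all $j<i$. Then $N\le C_m\,\omega^{-(m+1)/2}$.*

*Proof.* Consider the caps $\{P_i+z:\ |z|\le1,\ \langle u_i,z\rangle>1-\omega\}$. For $j<i$, every point $P$ of the $j$th cap satisfies $\langle u_i,P-P_i\rangle\le1-\omega$. So the caps are disjoint. Each has volume at least $c_m\omega^{(m+1)/2}$, and all lie in the ball of radius $3$. □

Let $n\le k$ be a positive integer, and let $B$ be the closed unit ball of $\mathbb R^n$. Since $\mathcal G$ is convex and symmetric, there is an injective linear map $\theta\mapsto g_\theta$ with $g_\theta\in\frac12\mathcal G$ for $\theta\in B$. Fix such a map, fix $s\in\mathcal S$ and $v\in\mathcal V$, and put

$$f_\theta=s+vH_{g_\theta}\in M.$$

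Given $\Psi$, $\delta$, and $\kappa$, we call $\theta\in B$ *good* if, for every $y^\delta$ with $\|y^\delta-Tf_\theta\|\le\delta$, there are an $\alpha>0$ and a minimizer $x$ of (1.2) with $\|x-f_\theta\|_r\le\delta^\kappa$.

**THEOREM 4.2.** *Let $\frac12<a<\frac12+\frac1r$ and $\kappa>\kappa_{\rm cvx}$. There are $\gamma>0$ and $n_0$, depending only on $a,r,\kappa$, such that the following holds for small $\delta$.*

1. *Let $n_0\le n\le k$. For every convex penalty, the good points have outer Lebesgue measure at most $C\delta^\gamma$.*
2. *If $\alpha$ is restricted to one prescribed value, the same bound holds for $n=1$. In this case $\Psi$ may be any proper convex functional.*

*Proof.* In the present range, $1/(r\kappa_{\rm cvx})=\min\{a+\frac12,\ \frac32+\frac1r-a\}$. We can therefore choose $0<\nu<\min\{1,2a-1/r\}$ such that

$$2\gamma:=r\kappa\Big(\frac12+\frac1r+\nu-a\Big)-1>0.$$

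Note that $\gamma<r\kappa$. Put $\varepsilon=\delta^\kappa$ and $w=(C_0\varepsilon)^r$, where the constant $C_0$ is fixed below.

Let $\theta_1,\dots,\theta_N$ be a maximal set of good points with mutual distances at least $w$. The good points then have outer measure at most $CNw^n$, so it suffices to bound $N$. We write $g_i$ and $f_i$ for $g_{\theta_i}$ and $f_{\theta_i}$.

*Step 1: the noise.* Choose $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$ and $1-\chi(t)\ge c\min\{t^2,1\}$. For $w\le1/2$, the function

$$\varphi_i(\xi,\tau)=-\frac1{v(\xi,\tau)}\,\chi'\Big(\frac{\tau-g_i(\xi)}w\Big)$$

is supported in $\{|\tau|\le1\}$. With $1/r+1/r'=1$, it satisfies

$$\|\varphi_i\|_{H^a}\le Cw^{1/2-a},\qquad\|\varphi_i\|_{r'}\le Cw^{1-1/r}.$$

For $j\ne i$, integration in $\tau$ gives

$$\langle\varphi_i,f_i-f_j\rangle=w\int_\Gamma\Big(1-\chi\Big(\frac{g_j-g_i}w\Big)\Big)d\xi\ge cw\min_{|\theta|=1}\int_\Gamma\min\{g_\theta^2,1\}\,d\xi=:c_1w. \tag{4.1}$$

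Here $c_1>0$, because $\theta\mapsto g_\theta$ is injective.

By (2.2), $|\langle\varphi_i,h\rangle|\le Cw^{1/2-a}\|Th\|$ for all $h\in L_2(\Omega)$. The Riesz representation theorem thus provides $e_i\in Y$ with

$$\|e_i\|\le\delta,\qquad\langle e_i,Th\rangle=-c_2\,\delta w^{a-1/2}\langle\varphi_i,h\rangle\quad\text{for all }h.$$

Since $\theta_i$ is good, the data $Tf_i+e_i$ admit a parameter $\alpha_i$ and a minimizer $x_i$ with $\|x_i-f_i\|_r\le\varepsilon$. For $C_0$ large enough, (4.1) gives

$$\langle\varphi_i,x_i-x_j\rangle\ge c_1w-C\varepsilon w^{1-1/r}\ge c_1w/2.$$

Hence, for $j\ne i$,

$$\langle e_i,Tx_j-Tx_i\rangle\ge2\rho,\qquad\rho:=\tfrac14c_1c_2\,\delta w^{a+1/2}. \tag{4.2}$$

*Step 2: the bias.* Put $b_i=T(x_i-f_i)$ and $q_i=T^*b_i$. By (2.3) and (2.4),

$$\int_\Gamma\|q_i(\xi,\cdot)\|_{C^\nu[-2,2]}\,d\xi\le C\varepsilon.$$

We have

$$\langle b_i,Tf_j-Tf_i\rangle=-\int_\Gamma\int_{g_i(\xi)}^{g_j(\xi)}q_iv\;d\tau\,d\xi.$$

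Replacing $q_iv$ by its value at $\tau=g_i(\xi)$ produces a linear functional of $\theta_j-\theta_i$ with norm at most $C\varepsilon$. The remainder is at most

$$C\varepsilon|\theta_j-\theta_i|^{1+\nu}\le C\varepsilon w^{\nu-1}|\theta_j-\theta_i|^2.$$

Thus, with $L=C\varepsilon w^{\nu-1}$, there are vectors $\ell_i\in B$ such that

$$\langle b_i,Tf_j-Tf_i\rangle\le L\big(\langle\ell_i,\theta_j-\theta_i\rangle+|\theta_j-\theta_i|^2\big)\quad\text{for all }j. \tag{4.3}$$

*Step 3: optimality.* Apply (2.7) with $x=x_i$ and $\tilde x=x_j$. The residual is $e_i-b_i$, and $Tx_j-Tx_i=Tf_j-Tf_i+b_j-b_i$. Using (4.2), (4.3), and $\langle b_i,b_j-b_i\rangle\le\frac12(\|b_j\|^2-\|b_i\|^2)$, we obtain, for $j\ne i$,

$$\begin{aligned}2\rho\le{}&L\big(\langle\ell_i,\theta_j-\theta_i\rangle+|\theta_j-\theta_i|^2\big)\\&+\tfrac12\big(\|b_j\|^2-\|b_i\|^2\big)+\alpha_i\big(\Psi(x_j)-\Psi(x_i)\big).\end{aligned} \tag{4.4}$$

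Put $\omega=\min\{1,\rho/(4L)\}$. Since $w\asymp\delta^{r\kappa}$,

$$\frac{w^2}\omega\le w^2+C\,\frac{w^{1/2+1/r+\nu-a}}\delta\le C\delta^{2\gamma}. \tag{4.5}$$

*Step 4: arbitrary parameters.* Comparison of $x_i$ with $0$ shows that its residual is at most $\|Tf_i+e_i\|$. Hence $\|b_i\|\le C$. Divide the indices into at most $C/\rho$ groups such that, within each group, the values $\|b_i\|^2$ differ by at most $2\rho$. Order each group by increasing value of $\Psi(x_i)$.

If $j$ precedes $i$ in a group, the last term in (4.4) is nonpositive, whatever $\alpha_i$ is. With $P_i=(\theta_i,|\theta_i|^2)\in\mathbb R^{n+1}$, we obtain

$$\frac\rho L\le\langle\ell_i,\theta_j-\theta_i\rangle+|\theta_j-\theta_i|^2=\big\langle(2\theta_i-\ell_i,\,-1),\ P_i-P_j\big\rangle.$$

The vector $(2\theta_i-\ell_i,-1)$ has norm between $1$ and $4$. By Lemma 4.1, each group has at most $C\omega^{-(n+2)/2}$ elements. With (4.5),

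$$Nw^n\le\frac C{\rho w^2}\Big(\frac{w^2}\omega\Big)^{(n+2)/2}\le C\delta^{\gamma(n+2)-1-r\kappa(a+5/2)}.$$

The exponent is at least $\gamma$ for $n\ge n_0(a,r,\kappa)$. This proves assertion 1.

*Step 5: a fixed parameter.* Let $n=1$, and let all $\alpha_i$ be equal. Order the points so that $d_i=\theta_{i+1}-\theta_i>0$. Add (4.4) for the pairs $(i,i+1)$ and $(i+1,i)$. The terms in its second line cancel, leaving

$$\frac{4\rho}{d_i}\le L(\ell_i-\ell_{i+1}+2d_i).$$

Since $|\ell_i|\le1$ and $\sum_id_i\le2$, summation gives $4\rho\sum_i1/d_i\le6L$. By the Cauchy–Schwarz inequality, $\sum_i1/d_i\ge(N-1)^2/2$. Hence $(N-1)^2\le3L/\rho\le1/\omega$, and (4.5) gives $Nw\le C\delta^\gamma$. The normalization of $\Psi$ was used only in Step 4, so assertion 2 follows. □

The loss is not confined to exceptional solutions. In either case of the theorem, fix any sequence of admissible penalties for the noise levels $\delta=2^{-m}$. By the Borel–Cantelli lemma, almost every $\theta\in B$ is good for only finitely many $m$.

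### 4.1. A lower bound for wavelet penalties

For wavelet penalties, the error can be bounded from below for each single solution, and convexity is not needed.

**PROPOSITION 4.3.** *Let $f\in M$ and $\kappa>\kappa_{\rm wav}$. There are arbitrarily small $\delta$ and data $y^\delta$ with $\|y^\delta-Tf\|\le\delta$ such that, for every wavelet penalty and every $\alpha>0$, every minimizer $x$ of (1.2) satisfies $\|x-f\|_r>\delta^\kappa$.*

*Proof.* Choose $\eta\in(0,1)$ with $1/r+3\eta<\kappa(a+1/2)$. By (2.4), $f\notin H^{1/2+\eta/4}$. By (2.5) and (2.6), there are thus infinitely many $j$ for which $u_0=Q_jf$ and $w=2^{-j}$ satisfy

$$w^{1+\eta}\le\|u_0\|_2^2\le Cw.$$

Every partial sum $u'$ of the expansion of $u_0$ is bounded by a constant and has $\|u'\|_2^2\le Cw$. Together with (2.2) and (2.5), this gives

$$\|u'\|_{r'}\le Cw^{1-1/r},\qquad\|Tu'\|\asymp w^a\|u'\|_2. \tag{4.6}$$

Take $y^\delta=T(f-u_0)$ and $\delta=\|Tu_0\|\le Cw^{a+1/2}$. Suppose that $h=x-f$ satisfies $\|h\|_r\le\delta^\kappa$. For large $j$, this implies $\|h\|_r\le w^{1/r+3\eta}$.

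Let $u$ be the partial sum of $u_0$ over the indices with $x_\lambda f_\lambda>0$. For small $t>0$ we have $\Psi(x-tu)\le\Psi(x)$. Minimality of $x$ therefore implies $\langle Tx-y^\delta,Tu\rangle\le0$. Use (2.3) and (2.5) with $\sigma=2a-\eta$ and a cutoff $\zeta$ equal to one on all cubes of $\Lambda$. We get

$$\langle Tu_0,Tu\rangle\le-\langle T^*Th,u\rangle\le Cw^{2a-\eta}\|h\|_r\|u\|_{r'}\le Cw^{2a+1+2\eta}. \tag{4.7}$$

On the remaining indices, $f_\lambda^2\le-f_\lambda h_\lambda$. Hence

$$\|u_0-u\|_2^2\le\|h\|_r\|u_0-u\|_{r'}\le Cw^{1+3\eta}=o(\|u_0\|_2^2).$$

By (4.6), $\langle Tu_0,Tu\rangle\ge\frac12\|Tu_0\|^2\ge cw^{2a+1+\eta}$ for large $j$. This contradicts (4.7). □

*Proof of Theorem 2.1.* Assertion 1 is Proposition 3.2. Assertion 2 follows from Propositions 3.3 and 4.3.

Proposition 3.3 and Theorem 3.4 use convex penalties and a priori parameters. Together they reach every exponent below $\kappa_{\rm cvx}$. For $a\ge\frac12+\frac1r$, larger orders are excluded by assertion 1. For smaller $a$, let $\kappa>\kappa_{\rm cvx}$. A Tikhonov method of order larger than $\kappa$ would make every $\theta\in B$ good for small $\delta$. For convex penalties, Theorem 4.2 excludes this for a priori rules, and for arbitrary rules as soon as $k\ge n_0(a,r,\kappa)$. Since $k=\infty$ for $d\ge2$, the proof is complete. □

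## 5. Examples

We verify (2.2) and (2.3) for three operators.

*Integration.* Let $(Tx)(t)=\int_0^tx$ on $\Omega=(0,1)$, with $Y=L_2(0,1)$ and $a=1$. The adjoint maps $L_2$ boundedly into $H^1(0,1)$, and $\langle\zeta x,\varphi\rangle=-\langle Tx,(\zeta\varphi)'\rangle$. These two facts give (2.2). Since $(T^*Tx)''=-x$, the operator $T^*T$ is bounded from $L_r$ to $W^{2,r}(0,1)$, which gives (2.3).

*Deconvolution.* Let $T=(1-\Delta)^{-a/2}$, with $Y=L_2(\mathbb R^d)$ and any $a>1/2$. Then $\|Tx\|=\|x\|_{H^{-a}}$. The operator $T^*T$ is convolution with a Bessel kernel, which lies in $B^{2a}_{1,\infty}$. Young's inequality gives (2.3).

*The Radon transform.* For integrals over hyperplanes in $\mathbb R^d$, $d\ge3$, condition (2.2) holds with $a=(d-1)/2$, and $T^*T$ is convolution with a multiple of $|t|^{-1}$; see [17, Chapter II]. This kernel lies locally in $B^{d-1}_{1,\infty}$, and (2.3) follows as before.

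TABLE 5.1. *The orders $(\kappa_{\rm wav},\ \kappa_{\rm cvx},\ \kappa_{\rm opt})$ from Theorem 2.1.*

| Smoothing order | $L_1$ error | $L_2$ error |
|---|---|---|
| $a=3/4$ | $(4/5,\ 4/5,\ 1)$ | $(2/5,\ 2/5,\ 1/2)$ |
| $a=1$ (integration, Radon transform in $\mathbb R^3$) | $(2/3,\ 2/3,\ 1)$ | $(1/3,\ 1/2,\ 1/2)$ |
| $a=5/4$ | $(4/7,\ 4/5,\ 1)$ | $(2/7,\ 1/2,\ 1/2)$ |
| $a=2$ | $(2/5,\ 1,\ 1)$ | $(1/5,\ 1/2,\ 1/2)$ |

Finally, we show that the lower bound can fail for nonlinear operators. Let $\Omega=(0,1)$, let $\Gamma$ be a single point, and let $\tau$ increase with $t$. Suppose that $s=v=1$ on the interval $I=\{|\tau|\le1\}$. On $I$, the function $f_\theta$ from Section 4 then jumps once from $1$ to $2$. For the integration operator, assertion 2 of Theorem 4.2 shows that no proper convex functional with a priori parameter choice has $L_1$ order above $2/3$ on this family.

Now take the Hammerstein operator $T(x)(t)=\int_0^tx^2$ from [18]. Let $\mathcal C$ be the compact convex set of functions that agree with $f_0$ outside $I$ and are nondecreasing on $I$ with values in $[1,2]$. Put $\Psi(x)=\int_Ix$ on $\mathcal C$ and $\Psi=\infty$ elsewhere.

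**PROPOSITION 5.1.** *For this operator and this convex functional, with $x^\dagger=f_\theta$ and $\alpha=\delta$, every minimizer $x$ of (1.2) satisfies $\|x-x^\dagger\|_1\le C\delta$.*

*Proof.* To the right of $I$, the function $T(x)-T(x^\dagger)$ equals the constant $m=\int_I(x^2-(x^\dagger)^2)$. With $\varrho=\|y^\delta-T(x)\|$, this gives $|m|\le C(\varrho+\delta)$. The identity $3x=x^2+2+(x-1)(2-x)$ shows that

$$3\big(\Psi(x)-\Psi(x^\dagger)\big)=m+\int_I(x-1)(2-x).$$

Comparison with $x^\dagger$ yields

$$\varrho^2+\tfrac23\,\delta\int_I(x-1)(2-x)\le\delta^2+C\delta(\varrho+\delta).$$

Thus $\varrho$, $|m|$, and the last integral are all $O(\delta)$. Rounding $x$ on $I$ to the nearer of the values $1$ and $2$ gives a nondecreasing step function $\tilde f$ on $I$ with $\int_I|x-\tilde f|\le C\delta$. Since $\tilde f-x^\dagger$ does not change sign on $I$,

$$3\int_I|\tilde f-x^\dagger|=\Big|\int_I\big(\tilde f^2-(x^\dagger)^2\big)\Big|\le|m|+4\int_I|x-\tilde f|\le C\delta.\qquad\square$$

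The penalty here is linear in $x$ but concave in $x^2$, the quantity that the data measure. It therefore acts like a nonconvex penalty for the linear problem. Determining the best convex order for general nonlinear operators remains open.

## REFERENCES

[1] S. ARTSTEIN, V. MILMAN, S. SZAREK, AND N. TOMCZAK-JAEGERMANN, *On convexified packing and entropy duality*, Geom. Funct. Anal., 14 (2004), pp. 1134–1141.

[2] L. BOYSEN, S. BRUNS, AND A. MUNK, *Jump estimation in inverse regression*, Electron. J. Stat., 3 (2009), pp. 1322–1359.

[3] M. BURGER, J. FLEMMING, AND B. HOFMANN, *Convergence rates in $\ell^1$-regularization if the sparsity assumption fails*, Inverse Problems, 29 (2013), 025013.

[4] E. J. CANDÈS AND D. L. DONOHO, *Recovering edges in ill-posed inverse problems: optimality of curvelet frames*, Ann. Statist., 30 (2002), pp. 784–842.

[5] M. CELENTANO AND A. MONTANARI, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Statist., 50 (2022), pp. 170–196.

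[6] V. CHANDRASEKARAN, B. RECHT, P. A. PARRILO, AND A. S. WILLSKY, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012), pp. 805–849.

[7] I. DAUBECHIES, M. DEFRISE, AND C. DE MOL, *An iterative thresholding algorithm for linear inverse problems with a sparsity constraint*, Comm. Pure Appl. Math., 57 (2004), pp. 1413–1457.

[8] Y. DE CASTRO, V. DUVAL, AND R. PETIT, *Exact recovery of the support of piecewise constant images via total variation regularization*, Inverse Problems, 40 (2024), 105012.

[9] R. M. DUDLEY, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[10] V. DUVAL AND G. PEYRÉ, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[11] A. GOLDENSHLUGER, A. TSYBAKOV, AND A. ZEEVI, *Optimal change-point estimation from indirect observations*, Ann. Statist., 34 (2006), pp. 350–372.

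[12] C. W. GROETSCH, *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*, Pitman, Boston, 1984.

[13] T. HOHAGE AND P. MILLER, *Optimal convergence rates for sparsity promoting wavelet-regularization in Besov spaces*, Inverse Problems, 35 (2019), 065005.

[14] O. LEONG, E. O'REILLY, Y. S. SOH, AND V. CHANDRASEKARAN, *Optimal regularization for a data source*, arXiv:2212.13597.

[15] Y. MEYER, *Wavelets and Operators*, Cambridge University Press, Cambridge, 1992.

[16] P. MILLER AND T. HOHAGE, *Maximal spaces for approximation rates in $\ell^1$-regularization*, Numer. Math., 149 (2021), pp. 341–374.

[17] F. NATTERER, *The Mathematics of Computerized Tomography*, Teubner, Stuttgart, 1986.

[18] R. RAMLAU, *Regularization properties of Tikhonov regularization with sparsity constraints*, Electron. Trans. Numer. Anal., 30 (2008), pp. 54–74.

[19] B. TAN, A. YANG, AND C. RUSH, *Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs*, arXiv:2608.07432.

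[20] Y. TRAONMILIN, R. GRIBONVAL, AND S. VAITER, *A theory of optimal convex regularization for low-dimensional recovery*, arXiv:2112.03540.

[21] H. TRIEBEL, *Theory of Function Spaces*, Birkhäuser, Basel, 1983.

[22] F. WEIDLING, B. SPRUNG, AND T. HOHAGE, *Optimal convergence rates for Tikhonov regularization in Besov spaces*, SIAM J. Numer. Anal., 58 (2020), pp. 21–47.
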